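\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bm}{\boldsymbol}
\def\calP{\mathcal{P}}\def\calQ{\mathcal{Q}}
\def\bfa{{\bm a}}\def\bfb{{\bm b}}\def\bfc{{\bm c}}\def\bfd{{\bm d}}
\def\bfe{{\bm e}}\def\bfg{{\bm g}}\def\bfp{{\bm p}}\def\bft{{\bm t}}
\def\bfv{{\bm v}}\def\bfx{{\bm x}}\def\bfy{{\bm y}}\def\bfz{{\bm z}}
\def\bfl{{\bm\lambda}}

\begin{document}

\title{Volumetric Frank-Wolfe: Linear Convergence without Condition Numbers for Convex Optimization over Polytopes}
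\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Simplex Frank-Wolfe method of Wang, Qi and Zhang converges at the rate $\exp(-k/(4\kappa\eta^2(n+1)^2))$ over a polytope in $\mathbb{R}^n$, where $\kappa$ and $\eta$ are the condition numbers of the objective and of the polytope. We remove both condition numbers and one factor of the dimension. Our Volumetric Frank-Wolfe method still calls the linear minimization oracle once per iteration, on the gradient at the current feasible iterate. Its certified error is at most $2LD^2\exp(-k/(160(n+1)))$ for every $L$-smooth convex function on every compact convex set of diameter $D$. The step that reweights the atoms uses further gradients. On polytopes, a refined version needs $O(n\min\{n,\sqrt\kappa\}\log(2n\kappa\eta)\log(1/\epsilon))$ gradients in total, so $\eta^2$ is replaced by $\log\eta$ even when all of them are counted. We also prove that, for deterministic methods of Frank-Wolfe type, the exponent $k/n$ is optimal and the factor $\log\eta$ is necessary up to $\log\log\eta$. These results concern oracle calls. The arithmetic per iteration is larger than for Simplex Frank-Wolfe.

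{\bf keywords:} Frank-Wolfe algorithm, linear convergence, oracle complexity, Lewis weights, lower bounds
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{Problem}
f^*=\min\ f(\bfx)\qquad\mbox{s.t.}\quad \bfx\in\calP,
\end{equation}
where $f$ is convex and $L$-smooth, and $\calP\subset\mathbb{R}^n$ is compact and convex with diameter $D>0$. The set is accessed through a linear minimization oracle (LMO): $\LMO(\bfg)$ is a minimizer of $\langle\bfg,\cdot\rangle$ over $\calP$. The Frank-Wolfe (FW) algorithm \cite{FW} and its best known variants have the form
\begin{equation}\label{Framework}
\bfv_k=\LMO(\nabla f(\bfx_{k-1})),\qquad \bfx_k\in\Conv\{\bfx_0,\bfv_1,\dots,\bfv_k\}.
\end{equation}
They differ in the weights they give to the \emph{atoms} $\bfv_i$.

Suppose that $\calP$ is a polytope with condition number $\eta$ and that $f$ is $\mu$-strongly convex, and put $\kappa=L/\mu$. The main theorem of Wang, Qi and Zhang \cite[Thm.~4.4]{WQZ} states that their Simplex Frank-Wolfe (SFW) method generates iterates $\bfx_k$ and lower bounds $B_k$ with
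\begin{equation}\label{Eq:SFW}
f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le (f(\bfx_0)-B_0)\exp\Big(-\frac{k}{4\kappa\eta^2(n+1)^2}\Big).
\end{equation}
The number $\eta$ is unbounded already for triangles. This paper asks how much of the factor $\kappa\eta^2(n+1)^2$ is forced by the form \eqref{Framework}. The answer is a single factor $n$.

\subsection{Related Work}

The classical FW rate is $O(LD^2/k)$, and it cannot be improved while $k$ is a small fraction of $n$ \cite{Jaggi,Lan}. Garber and Hazan \cite{GH} obtained a linear rate on polytopes, with $O(\kappa n\eta^2\log(1/\epsilon))$ iterations. Lacoste-Julien and Jaggi \cite{LJ} proved the bound $O(\kappa(D/\delta)^2\log(1/\epsilon))$ for the away-step and fully corrective variants, where $\delta$ is the pyramidal width. For polytopes in standard form, Garber \cite{G26} recently replaced $n$ by the dimension $d^*$ of the optimal face, using linear minimization over faces. All these bounds are quadratic in a geometric condition number. Sliding and accelerated methods \cite{LZ,G25} save gradients by applying the LMO to auxiliary problems.

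Geometric condition numbers can be avoided by leaving \eqref{Framework}. If the LMO may be called in arbitrary directions, and if one has access to the conjugate of $f$ or to $f$ outside $\calP$, then cutting-plane methods with accuracy certificates \cite{Vaidya,NOR,LSW} need only about $n\log(1/\epsilon)$ LMO calls. So this order is not new for unrestricted methods. When $f$ can be queried only on $\calP$, the best bound free of condition numbers that we know is due to Halbey, Welzel and Pokutta \cite[Thm.~5]{HWP}. For $G$-Lipschitz objectives, which may be nonsmooth, they use $O(n^2\log(2n)\log(2nDG/\epsilon))$ LMO calls and $O(n\log(2nDG/\epsilon))$ first-order calls. Their method relies on arbitrary LMO directions, and they credit Pokutta with distinguishing these from gradients evaluated on the current hull. We know of no earlier linear rate for the form \eqref{Framework} that is uniform over all polytopes of a given dimension. Table~\ref{Table} collects the bounds.

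\begin{table}[ht]
\footnotesize\centering
\caption{Orders of the coefficient of $\log(1/\epsilon)$ on polytopes.}\label{Table}
\begin{tabular}{llll}\toprule
Method & LMO calls & Gradients & FW type\\\midrule
SFW \cite{WQZ} & $\kappa n^2\eta^2$ & the same & yes\\
Garber--Hazan \cite{GH} & $\kappa n\eta^2$ & the same & yes\\
Away steps \cite{LJ} & $\kappa(D/\delta)^2$ & the same & yes\\
Garber \cite{G26} (standard form) & $\kappa(d^*+1)\eta^2$ & the same, plus line searches & no\\
Halbey et al.\ \cite{HWP} & $n^2\log(2n)$ & $n$ & no\\
This paper & $n$ & $n\min\{n,\sqrt\kappa\}\log(2n\kappa\eta)$ & yes\\\bottomrule
\end{tabular}
\end{table}

\subsection{Volumetric FW: a New Proposal}

The fully corrective method chooses the weights $\bfl$ that minimize $f(\sum_i\lambda_i\bfv_i)$. We minimize instead
\[
f\Big(\sum\nolimits_i\lambda_i\bfv_i\Big)-\tau R_\tau(\bfl),
\]
where the concave function $R_\tau$ plays the role of the logarithm of the volume spanned by the weighted atoms. The main step is an exchange lemma. If the FW gap exceeds $(n+1)\tau$, then weight can be moved to the new atom so that the iterate hardly moves and the regularized objective falls by a constant times $\tau$. Since $R_\tau$ has range $O(n\log(1/\tau))$, the parameter $\tau$ can be halved every $O(n)$ iterations on average. This gives our first contribution, Thm.~\ref{Thm:VFW}:
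\[
f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le 2LD^2\exp\Big(-\frac{k}{160(n+1)}\Big).
\]
It needs neither strong convexity nor a polytope.

Like full correction, our reweighting evaluates further gradients, whereas SFW uses one per iteration. Our second contribution, Thm.~\ref{Thm:rVFW}, counts them all. By restarting on the simplex balls of \cite{WQZ} we obtain the last row of Table~\ref{Table}.

Our third contribution, Thm.~\ref{Thm:Lower}, is a lower bound. In the worst case over polytopes, a deterministic method of FW type needs $n\log^2(1/\epsilon)$ gradients, up to a factor $\log(n\log(1/\epsilon))$, even when $\kappa=3$. Some dependence on the geometry must therefore remain in any linear rate per gradient.

Several ingredients are borrowed. FW methods are dual to subgradient and cutting-plane methods \cite{Bach}, and our potential argument is a primal counterpart of those for inscribed ellipsoids and the volumetric barrier \cite{TKE,Vaidya}. Generating columns from well-centered solutions of a restricted problem is an established practice \cite{GGM}. The function $R_\tau$ is a regularized form of the problem that defines $\ell_1$ Lewis weights \cite{Lewis,CP}. The hard polytope adapts the resisting oracle of Nemirovski and Yudin \cite{NY}.

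\subsection{Organization}

Section~\ref{Sec:Background} fixes the assumptions and the oracle model. Section~\ref{Sec:VFW} develops the method on compact convex sets, and Section~\ref{Sec:Poly} refines it on polytopes. Section~\ref{Sec:Lower} states the lower bound, and Section~\ref{Sec:Conclusion} concludes. Two longer proofs are in the Appendix.

\section{Notation and Background}\label{Sec:Background}

\subsection{Notation}

Throughout, $N:=n+1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\bfe_i$ for the unit vectors, and $t_+=\max\{t,0\}$. A \emph{weight vector} has nonnegative entries that sum to one.

\subsection{Smoothness, Strong Convexity and Oracles}

As in \cite{WQZ}, $f$ is convex and differentiable on an open set containing $\calP$, and
\[
\frac\mu2\|\bfy-\bfx\|^2\le f(\bfy)-f(\bfx)-\langle\nabla f(\bfx),\bfy-\bfx\rangle\le\frac L2\|\bfy-\bfx\|^2\qquad(\bfx,\bfy\in\calP).
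\]
In Section~\ref{Sec:VFW} we allow $\mu=0$, and then $\kappa=\infty$. A \emph{first-order call} at $\bfx$ returns $f(\bfx)$ and $\nabla f(\bfx)$. The next definition follows Garber \cite{G20}, except that the two oracles are counted separately.

\begin{definition}[FW type]\label{Def:FWtype}
The \emph{current hull} of a method is the convex hull of its starting point and of the LMO answers received so far. A method is of \emph{FW type} if it makes first-order calls only in the current hull, calls the LMO only on gradients obtained from such calls, and outputs a point of the current hull. It may know $n,L,\mu$ and bounds on $D,\eta$. It has no other access to $f$ or $\calP$.
\end{definition}

SFW is of FW type when its Carath\'eodory representations are formed from the vertices already returned. We shall use two standard results.

\begin{theorem}\label{Thm:Known}
Let $\calQ\subseteq\calP$ be compact and convex. Let $h:\calQ\to\mathbb{R}$ be a known function that is convex, bounded and lower semicontinuous. Let $\bfy^*$ minimize $\phi=f+h$ over $\calQ$. With $T$ first-order calls to $f$, all at points of $\calQ$:
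\begin{enumerate}
\item[(1)] the accelerated proximal gradient method \cite{AT,Tseng}, started at $\bfy_0\in\calQ$, finds $\bfy\in\calQ$ with $\phi(\bfy)-\phi(\bfy^*)\le 2L\|\bfy_0-\bfy^*\|^2/(T+1)^2$;
\item[(2)] the center-of-gravity method \cite{NY} finds $\bfy\in\calQ$ with $\phi(\bfy)-\phi(\bfy^*)\le(1-1/e)^{T/n}(\sup_\calQ\phi-\phi(\bfy^*))$.
\end{enumerate}
\end{theorem}

\subsection{Quantities of Polytope}

Let $\calP=\{\bfx\mid A_1\bfx=\bfb_1,\ A_2\bfx\le\bfb_2\}$ be a polytope, where the rows of $A_2$ have unit norm. Its LMO is assumed to return vertices. Following \cite{GH,WQZ}, let $\xi$ be the smallest positive slack of a vertex in one of the inequalities. Let $\psi$ be the largest spectral norm of a matrix formed by a maximal linearly independent set of rows of $A_2$. The condition number is $\eta=\psi D/\xi$. We use only that $\eta\ge D/\xi\ge1$.

\section{Volumetric FW Method}\label{Sec:VFW}

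In this section $\calP$ is any compact convex set.

\subsection{The Volume Term and Balanced Weights}

Let $\bfv_0,\dots,\bfv_k\in\calP$ be atoms. Lift them to
\[
\bfa_i:=\sqrt L\,(\bfv_i-\bfv_0,\ D)\in\mathbb{R}^N,\qquad\mbox{so that}\quad 0<\|\bfa_i\|^2\le2LD^2 .
\]

\begin{definition}[Volume term]
For $\tau>0$ and a weight vector $\bfl$, let
\begin{align}
R_\tau(\bfl)&:=\min_{E\succ0}\Big\{\frac1{\sqrt\tau}\sum_i\lambda_i\|E\bfa_i\|+\frac12\|E\|_F^2-\ln\det E-\frac N2\Big\},\label{Eq:R}\\
F_\tau(\bfl)&:=\frac1\tau f\Big(\sum_i\lambda_i\bfv_i\Big)-R_\tau(\bfl).\nonumber
\end{align}
\end{definition}

The expression in braces is strictly convex in the symmetric $N\times N$ matrix $E$. It tends to infinity as $E$ becomes singular or unbounded, so the minimizer exists and is unique. As a minimum of affine functions of $\bfl$, $R_\tau$ is concave and upper semicontinuous. Appending an atom with weight zero changes neither $R_\tau$ nor the minimizer. With $E$ the minimizer, put
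\[
\pi_i:=\frac{\|E\bfa_i\|}{\sqrt\tau},\qquad \bfb_i:=\frac{E\bfa_i}{\|E\bfa_i\|},\qquad w_i:=\lambda_i\pi_i,\qquad W:=\sum_iw_i .
\]
The following properties are proved in Appendix~\ref{App:R}.

\begin{lemma}\label{Lem:R}
Let $\bfl$ be a weight vector and $\tau>0$.
\begin{enumerate}
\item[(1)] The matrix $S:=\sum_iw_i\bfb_i\bfb_i^\top$ satisfies $S+E^2=I$. Hence $0\preceq S\preceq I$, $\|E\|\le1$ and $W\le N$.
\item[(2)] $R_\tau(\bfl)$ is nonincreasing in $\tau$, and
\[
0\le R_\tau(\bfl)\le \frac N2+N\ln\Big(1+\frac1N\sqrt{2LD^2/\tau}\Big).
\]
\item[(3)] For another weight vector $\bfl'$, let $H:=\sum_i(\lambda_i'-\lambda_i)\pi_i\bfb_i\bfb_i^\top$. Then
\[
\ln\det(I+H)\le R_\tau(\bfl')-R_\tau(\bfl)\le\tr H .
\]
\end{enumerate}
\end{lemma}

\begin{definition}[Balanced weights]
Let $\bfx=\sum_i\lambda_i\bfv_i$. The \emph{reduced cost} of atom $i$ is
\[
r_i:=\frac1\tau\langle\nabla f(\bfx),\bfv_i-\bfx\rangle-\pi_i+W .
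\]
The weight vector $\bfl$ is \emph{$\tau$-balanced} if $r_i\ge-1/100$ for all $i$.
\end{definition}

Note that $\sum_i\lambda_ir_i=0$. For $\bfx'=\sum_i\lambda_i'\bfv_i$ we have $\sum_i\lambda_i'r_i=\langle\nabla f(\bfx),\bfx'-\bfx\rangle/\tau-\tr H$. Now use convexity and smoothness of $f$, Lemma~\ref{Lem:R}(3), and the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. They give
\begin{equation}\label{Eq:TwoSided}
\sum_i\lambda_i'r_i\ \le\ F_\tau(\bfl')-F_\tau(\bfl)\ \le\ \sum_i\lambda_i'r_i+\frac{L}{2\tau}\|\bfx'-\bfx\|^2+\|H\|_F^2,
\end{equation}
where the second inequality requires $\|H\|_F\le1/2$.

These definitions are unaffected by translating and rescaling $\bfx$, or by rescaling $f$, $L$ and $\tau$ together. \emph{In the proofs of this section we therefore take $\bfv_0=\bm0$ and $L=D=1$.} Then $\bfa_i=(\bfv_i,1)$ and $\|\bfv_i\|\le1$.

\begin{lemma}\label{Lem:Balanced}
Let $\tau\le LD^2$. If $\bfl$ is $\tau$-balanced, then $F_\tau(\bfl)\le\min F_\tau+1/100$. If $F_\tau(\bfl)\le\min F_\tau+10^{-6}\tau/(LD^2)$, then $\bfl$ is $\tau$-balanced.
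\end{lemma}
\begin{proof}
The first claim follows from the first inequality in \eqref{Eq:TwoSided}. For the second, suppose that $r_i<-1/100$. Take $\bfl'=(1-\gamma)\bfl+\gamma\bfe_i$ with $\gamma=\tau/2000$. Every $\pi_l$ is at most $\sqrt{2/\tau}$, so $\|H\|_F\le2\gamma\sqrt{2/\tau}\le1/2$. By \eqref{Eq:TwoSided},
\[
F_\tau(\bfl')-F_\tau(\bfl)\le-\frac{\gamma}{100}+\frac{8.5\gamma^2}{\tau}<-10^{-6}\tau .\qedhere
\]
\end{proof}

The next lemma is the core of the paper. The decrease it guarantees is an absolute constant, wherever the new atom lies.

\begin{lemma}[Exchange]\label{Lem:Exchange}
Let $\tau\le LD^2/N$, let $\bfl$ be $\tau$-balanced on $\bfv_0,\dots,\bfv_{k-1}$, and let $\bfx=\sum_{i<k}\lambda_i\bfv_i$. Suppose that $\bfv_k\in\calP$ satisfies $\langle\nabla f(\bfx),\bfx-\bfv_k\rangle\ge N\tau$. Then some weight vector $\bfl'$ on $\bfv_0,\dots,\bfv_k$ has $F_\tau(\bfl')\le F_\tau(\bfl)-0.023$.
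\end{lemma}
\begin{proof}
Set $\lambda_k=0$ and $\theta_i:=\langle\bfb_i,\bfb_k\rangle\in[-1,1]$. Write $E\bfb_k=(\bfd,d_0)\in\mathbb{R}^n\times\mathbb{R}$. This vector has norm at most one. By Lemma~\ref{Lem:R}(1), $\bfb_k=\sum_{i<k}w_i\theta_i\bfb_i+E^2\bfb_k$. Multiplying by $\sqrt\tau E^{-1}$ gives
\begin{equation}\label{Eq:Exchange}
\frac{\bfa_k}{\pi_k}=\sum_{i<k}\lambda_i\theta_i\bfa_i+\sqrt\tau\,(\bfd,d_0).
\end{equation}
Let $\bfl'=\bfl+\gamma\bm\delta$, where $\gamma=1/20$ and
\[
\delta_k:=1/\pi_k,\qquad \delta_i:=-\lambda_i(\theta_i+\sqrt\tau\,d_0)\quad(i<k).
\]
By \eqref{Eq:Exchange}, $\sum_i\delta_i\bfa_i=\sqrt\tau\,(\bfd-d_0\bfx,\ 0)$. The last coordinate shows that $\sum_i\delta_i=0$. Since $|\delta_i|\le2\lambda_i$ for $i<k$, it follows that $\bfl'$ is a weight vector. We bound the three terms on the right of \eqref{Eq:TwoSided}.

First, the hypothesis on $\bfv_k$ and $W\le N$ give $r_k\le-\pi_k$. Balance and $\sum_i\lambda_ir_i=0$ give $\sum_{i<k}\lambda_i|r_i|\le1/50$. Hence
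\[
\sum_i\lambda_i'r_i=\gamma\sum_i\delta_ir_i\le\gamma(-1+2/50)=-0.96\gamma .
\]

Second, $\|\bfx'-\bfx\|=\gamma\sqrt\tau\,\|\bfd-d_0\bfx\|\le\gamma\sqrt{2\tau}$. So the middle term is at most $\gamma^2$.

Third, $H=\gamma(\bfb_k\bfb_k^\top-M-\sqrt\tau\,d_0S)$ with $M:=\sum_iw_i\theta_i\bfb_i\bfb_i^\top$. Using $\theta_i\theta_l\le(\theta_i^2+\theta_l^2)/2$ and then $S\preceq I$ twice, we get
\[
\|M\|_F^2=\sum_{i,l}w_iw_l\theta_i\theta_l\langle\bfb_i,\bfb_l\rangle^2
\le\sum_iw_i\theta_i^2\,\bfb_i^\top S\bfb_i\le\sum_iw_i\theta_i^2=\bfb_k^\top S\bfb_k\le1 .
\]
Also $\sqrt\tau\|S\|_F\le\sqrt{\tau N}\le1$. Thus $\|H\|_F\le3\gamma\le1/2$.

Altogether, $F_\tau(\bfl')-F_\tau(\bfl)\le-0.96\gamma+10\gamma^2=-0.023$.
\end{proof}

\subsection{VFW: Volumetric Frank-Wolfe Method}

The method keeps its weights balanced. It halves $\tau$ whenever the FW gap is too small for Lemma~\ref{Lem:Exchange} to apply.

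\begin{algorithm}[H]
\footnotesize
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Volumetric Frank-Wolfe Method: VFW}\label{Alg:VFW}
\begin{algorithmic}[1]
\REQUIRE $\bar\bfx\in\calP$, constants $L$ and $D$.
\STATE Set $\bfx_0=\bfv_0\gets\LMO(\nabla f(\bar\bfx))$, $\bfl^0\gets(1)$, $\tau_0\gets LD^2/N$, $B_0\gets f(\bar\bfx)+\langle\nabla f(\bar\bfx),\bfv_0-\bar\bfx\rangle$.
\FOR{$k=1,2,\dots$}
\STATE Compute $\bfv_k\gets\LMO(\nabla f(\bfx_{k-1}))$ and $G_k\gets\langle\nabla f(\bfx_{k-1}),\bfx_{k-1}-\bfv_k\rangle$.
\STATE Set $B_k\gets\max\{B_{k-1},\,f(\bfx_{k-1})-G_k\}$.
\STATE Set $\tau_k\gets\tau_{k-1}/2$ if $G_k<N\tau_{k-1}$, and $\tau_k\gets\tau_{k-1}$ otherwise.
\STATE Find a $\tau_k$-balanced weight vector $\bfl^k$ on $\bfv_0,\dots,\bfv_k$, and set $\bfx_k\gets\sum_i\lambda_i^k\bfv_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{Lem:Balanced}, Line 6 can be carried out by approximately minimizing the convex function $F_{\tau_k}$. It makes no LMO call.

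\begin{theorem}\label{Thm:VFW}
Let $f$ be convex and $L$-smooth on a compact convex set $\calP\subset\mathbb{R}^n$ of diameter at most $D$. Then, for all $k\ge0$, Alg.~\ref{Alg:VFW} satisfies
\[
f(\bfx_k)-f^*\le f(\bfx_k)-B_k\le2LD^2\exp\Big(-\frac{k}{160(n+1)}\Big).
\]
\end{theorem}
\begin{proof}
Convexity gives $B_k\le f^*$, which is the first inequality. Fix $k$ and define
\[
\Phi_i:=\frac{f(\bfx_i)-B_k}{\tau_i}-R_{\tau_i}(\bfl^i),\qquad 0\le i\le k .
\]
Smoothness gives $f(\bfx_0)-B_0\le1/2$, so $\Phi_0\le N/2$. The vector $\bfl^0$ is balanced because its only reduced cost is zero.

If iteration $i$ leaves $\tau$ unchanged, then Lemmas~\ref{Lem:Exchange} and~\ref{Lem:Balanced} give
\[
\Phi_i\le\Phi_{i-1}-0.023+0.01\le\Phi_{i-1}-1/80 .
\]
If iteration $i$ halves $\tau$, then $f(\bfx_{i-1})-B_k\le G_i<N\tau_{i-1}$. We compare $\bfl^i$ with $\bfl^{i-1}$ by Lemma~\ref{Lem:Balanced}, and use $R_{\tau_i}\ge R_{\tau_{i-1}}$. This gives
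\[
\Phi_i\le\frac{2(f(\bfx_{i-1})-B_k)}{\tau_{i-1}}-R_{\tau_{i-1}}(\bfl^{i-1})+0.01\le\Phi_{i-1}+N+0.01 .
\]

Let $j$ be the number of halvings in the first $k$ iterations, so that $\tau_k=2^{-j}/N$. Since $N\ge2$, Lemma~\ref{Lem:R}(2) gives
\[
R_{\tau_k}(\bfl^k)\le N/2+N\ln(1+2^{j/2})\le N/2+N(1+j/2)\ln2 .
\]
Adding this to $\Phi_k\le N/2+j(N+0.01)-(k-j)/80$, we obtain
\[
\frac{f(\bfx_k)-B_k}{\tau_k}\le1.7N+1.36Nj-\frac k{80}.
\]
Finally, $u\le2e^{u/2-1}$ for every real $u$, and $0.68<\ln2$. Therefore
\[
f(\bfx_k)-B_k\le2^{-j}\Big(1.7+1.36j-\frac{k}{80N}\Big)\le2^{1-j}e^{-0.15+0.68j-k/(160N)}\le2e^{-k/(160N)} .\qedhere
\]
\end{proof}

\subsection{Counting the Gradients}

\begin{lemma}\label{Lem:Cost}
Line 6 of Alg.~\ref{Alg:VFW} can be carried out with $O(\min\{n,\sqrt\kappa\}\log(LD^2/\tau_k))$ first-order calls, all in $\calQ:=\Conv\{\bfv_0,\dots,\bfv_k\}$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_k\le1/2$. For $\bfy\in\calQ$, let $h(\bfy)$ be the minimum of $-\tau R_\tau(\bfl)$ over the weight vectors with $\sum_i\lambda_i\bfv_i=\bfy$. This function is convex, bounded and lower semicontinuous, and it is determined by the stored atoms. By Lemma~\ref{Lem:Balanced}, it suffices to find $\bfy$ that minimizes $\phi=f+h$ within $10^{-6}\tau^2$, and to take the weights attaining $h(\bfy)$.

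If $\mu>0$, restart the method of Thm.~\ref{Thm:Known}(1) every $\lceil\sqrt{8\kappa}\rceil$ steps. Since $\phi(\bfy)-\phi(\bfy^*)\ge\frac\mu2\|\bfy-\bfy^*\|^2$, each run halves $\|\bfy-\bfy^*\|^2$. After $t$ runs the error in $\phi$ is at most $2^{-t}$. So $O(\sqrt\kappa\log(1/\tau))$ calls suffice.

For any $\mu\ge0$, let $\ell$ be the linearization of $f$ at $\bfv_0$, so that $\ell\le f\le\ell+1/2$ on $\calQ$. The compact convex set $\{\bfy\in\calQ\mid(\ell+h)(\bfy)\le\min_\calQ(\ell+h)+1/2\}$ contains $\bfy^*$, and $\phi$ varies by at most one on it. By Thm.~\ref{Thm:Known}(2) on this set, $O(n\log(1/\tau))$ calls suffice.
\end{proof}

To run VFW \emph{with tolerance $\epsilon$} means to stop after Line 4, and return $\bfx_{k-1}$, as soon as $f(\bfx_{k-1})-B_k\le\epsilon$. If $\epsilon\ge LD^2/2$, this happens at $k=1$.

\begin{corollary}\label{Cor:General}
Let $0<\epsilon\le LD^2/2$. VFW with tolerance $\epsilon$ is of FW type and returns an $\epsilon$-optimal point. It makes $O(n\log(LD^2/\epsilon))$ LMO calls. For each of them it makes $O(\min\{n,\sqrt\kappa\}\log(nLD^2/\epsilon))$ first-order calls.
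\end{corollary}
\begin{proof}
The first count follows from Thm.~\ref{Thm:VFW}. If iteration $k$ does not stop and halves $\tau$, then $\epsilon<G_k<N\tau_{k-1}$. Hence $\tau_k>\epsilon/(2N)$ throughout, and Lemma~\ref{Lem:Cost} gives the second count.
\end{proof}

\begin{remark}\label{Rem:Arithmetic}
(Arithmetic cost)
Line 6 is a convex program in $k+1$ weights that contains the determinant problem \eqref{Eq:R}. It is much more expensive than an update of SFW. Like the bounds of \cite{HWP}, ours count oracle calls and treat computations on stored data as exact and free. We do not claim a gain in running time when both oracles are cheap.
\end{remark}

\section{Refinement for Polytopes}\label{Sec:Poly}

The total number of gradients in Cor.~\ref{Cor:General} is quadratic in $\log(1/\epsilon)$. We now make it linear under the assumptions of \eqref{Eq:SFW}. Thus $\calP$ is a polytope, $\mu>0$, and $\bfx^*$ denotes the minimizer.

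\subsection{Localization by Simplex Balls}

The simplex ball of \cite{WQZ} frees up to $d$ units of weight from each vertex in a representation, and so yields a scaled copy of $\calP$. The following is a version of \cite[Lemma~4.3]{WQZ}, which builds on \cite{GH}. We include a direct proof.

\begin{lemma}\label{Lem:Ball}
Let $\bfz=\sum_i\lambda_i\bfv_i$ be a convex combination of vertices of $\calP$, and let $d>0$. Put $\bfc=\sum_i(\lambda_i-d)_+\bfv_i$ and $\beta=\sum_i\min\{\lambda_i,d\}$. Then $\bfc+\beta\calP$ is a subset of $\calP$ that contains every $\bfy\in\calP$ with $\|\bfy-\bfz\|\le d\xi$.
\end{lemma}
\begin{proof}
The coefficients in $\bfc$ sum to $1-\beta$, so $\bfc+\beta\calP\subseteq\calP$. The point $(\bfy-\bfc)/\beta$ is an affine combination of points of $\calP$, so it satisfies the equations of $\calP$. Let $s$ be the slack function of one of the inequalities. We must show that $s(\bfy)\ge\sum_i(\lambda_i-d)_+s(\bfv_i)$. This is clear if the sum vanishes. Otherwise some $i$ has $\lambda_i>d$ and $s(\bfv_i)\ge\xi$. The sum is then at most $s(\bfz)-d\xi\le s(\bfy)$.
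\end{proof}

\subsection{rVFW: Refining VFW}

An LMO for $\bfc+\beta\calP$ is $\bfg\mapsto\bfc+\beta\LMO(\bfg)$. So VFW can be restarted on such a set while still passing only gradients to the oracle of $\calP$.

\begin{algorithm}[H]
\footnotesize
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{rVFW: Refined Volumetric Frank-Wolfe Method}\label{Alg:rVFW}
\begin{algorithmic}[1]
\REQUIRE $\bfy_0\in\calP$, tolerance $\epsilon$, constants $L,\mu,D,\eta$.
\STATE Set $A\gets2N\eta\sqrt\kappa$, $d\gets1/(NA)$, $\bfc_0\gets\bm0$, $\beta_0\gets1$.
\FOR{$s=0,1,\dots$}
\STATE Set $\epsilon_s\gets\max\{\epsilon,\ 2L\beta_s^2D^2A^{-4}\}$.
\STATE Run VFW on $\calP_s:=\bfc_s+\beta_s\calP$ from $\bfy_s$, with diameter $\beta_sD$ and tolerance $\epsilon_s$. Call the result $\bfy_{s+1}$.
\STATE If $\epsilon_s=\epsilon$, return $\bfy_{s+1}$.
\STATE By Carath\'eodory's theorem, write $(\bfy_{s+1}-\bfc_s)/\beta_s=\sum_i\lambda_i\bfv_i$ with at most $N$ of the returned vertices of $\calP$.
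\STATE Set $\bfc_{s+1}\gets\bfc_s+\beta_s\sum_i(\lambda_i-d)_+\bfv_i$ and $\beta_{s+1}\gets\beta_s\sum_i\min\{\lambda_i,d\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Thm:rVFW}
Let $f$ be $L$-smooth and $\mu$-strongly convex on the polytope $\calP$, and let $0<\epsilon\le LD^2/2$. Alg.~\ref{Alg:rVFW} is of FW type and returns an $\epsilon$-optimal point. It makes
\[
O\Big(n\log\frac{LD^2}\epsilon\Big)\ \mbox{LMO calls and}\quad
O\Big(n\min\{n,\sqrt\kappa\}\log(2n\kappa\eta)\log\frac{LD^2}\epsilon\Big)\ \mbox{first-order calls.}
\]
\end{theorem}
\begin{proof}
We first show by induction that $\bfx^*,\bfy_s\in\calP_s\subseteq\calP$. This is clear for $s=0$. If it holds for $s$, then $f(\bfy_{s+1})-f^*\le\epsilon_s$. If stage $s$ is not the last, strong convexity and $D\le\eta\xi$ give
\[
\|\bfy_{s+1}-\bfx^*\|\le\sqrt{2\epsilon_s/\mu}=2\sqrt\kappa\,\beta_sDA^{-2}\le\beta_sd\xi .
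\]
Apply Lemma~\ref{Lem:Ball} with $\bfz=(\bfy_{s+1}-\bfc_s)/\beta_s$, once to $\bfy=(\bfx^*-\bfc_s)/\beta_s$ and once to $\bfy=\bfz$. This proves the claim for $s+1$. In particular, the output is $\epsilon$-optimal.

The vector $\bfc_s$ is a nonnegative combination of returned vertices, with total weight $1-\beta_s$. So all atoms of stage $s$ lie in the current hull, and the method is of FW type.

Next, $A\ge4$ and $\beta_{s+1}\le Nd\beta_s=\beta_s/A$. Stage $s$ is therefore the last one unless $2LD^2A^{-2s-4}>\epsilon$. So at most $\ln(2LD^2/\epsilon)/(2\ln A)$ stages precede the last. By Cor.~\ref{Cor:General}, each of them makes $O(n\log A)$ LMO calls, and the last makes $O(n\log(LD^2/\epsilon))$. In every stage $L\beta_s^2D^2/\epsilon_s\le A^4$. Hence there are $O(\min\{n,\sqrt\kappa\}\log A)$ first-order calls per LMO call.
\end{proof}

\section{A Lower Bound for Methods of FW Type}\label{Sec:Lower}

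It is natural to ask whether the factor $\log\eta$ in Thm.~\ref{Thm:rVFW} can also be removed. The obstruction is that some vertices are returned only if one component of the gradient is extremely small. A method of FW type has to find a point with such a gradient. It then has to repeat this search each time a new vertex is needed. The proof of the next theorem is in Appendix~\ref{App:Lower}.

\begin{theorem}\label{Thm:Lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and $J\ge4+\log_2n$ be integers, and let a deterministic method of FW type start at the origin. Then there exist
\begin{itemize}
\item a polytope $\calP\subset\mathbb{R}^n$ with $\bm0\in\calP$, $2\le D\le3$ and $\eta\le2^{CnJ}$, together with an LMO for it, and
\item a function $f$ that is $\frac32$-smooth and $\frac12$-strongly convex on $\mathbb{R}^n$,
\end{itemize}
such that the current hull contains no point with $f(\bfx)-f^*\le2^{-66J}$ until the method has made at least $(n-2)(J-1)$ LMO calls and at least $c\,nJ^2/\log(nJ)$ first-order calls.
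\end{theorem}

\begin{remark}
(Sharpness of the upper bounds)
Put $\epsilon=2^{-66J}$. The first count is $\Omega(n\log(1/\epsilon))$, as one expects from \cite{NY}. So the exponent in Thm.~\ref{Thm:VFW} is optimal up to a constant factor. The second count is
\[
\Omega\Big(\frac{n\log^2(1/\epsilon)}{\log(n\log(1/\epsilon))}\Big),
\]
while Cor.~\ref{Cor:General} gives $O(n\log^2(1/\epsilon))$ on the same instances.

Now take $n=3$ and $\kappa=3$. Suppose that a deterministic method of FW type always succeeds with $\Gamma(\eta)\log(LD^2/\epsilon)$ first-order calls, where $\Gamma$ is nondecreasing. Then $\Gamma(2^{3CJ})=\Omega(J/\log J)$, that is, $\Gamma(\eta)=\Omega(\log\eta/\log\log\eta)$. Thm.~\ref{Thm:rVFW} attains $\Gamma(\eta)=O(\log(2\eta))$.
\end{remark}

\begin{remark}
(Arbitrary directions are more powerful)
For fixed $n$, the method of \cite{HWP} solves these instances with $O(\log(1/\epsilon))$ calls to each oracle. Thm.~\ref{Thm:Lower} thus separates deterministic methods of FW type from methods that may call the LMO in any direction.
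\end{remark}

\section{Conclusion}\label{Sec:Conclusion}

Within the form \eqref{Framework}, the factor $4\kappa\eta^2(n+1)^2$ in the rate of SFW can be replaced by $160(n+1)$. This holds for all smooth convex objectives and all compact convex sets. When every gradient is counted, the condition number of a polytope enters only through its logarithm, and this dependence is nearly optimal.

Three questions remain open. We do not know whether the factor $\min\{n,\sqrt\kappa\}$ in the gradient count is necessary, or whether Thm.~\ref{Thm:Lower} extends to randomized methods. We also do not know whether balanced weights can be maintained at an arithmetic cost close to that of an away step.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{Lem:R}}\label{App:R}

\begin{proof}
(1) Extend the expression in \eqref{Eq:R} to all invertible $E$ by writing $|\det E|$. It then depends only on $E^\top E$. So the positive definite minimizer $E$ is also a minimizer among all invertible matrices. Differentiating along $(I+tY)E$ at $t=0$ gives $\tr(Y(S+E^2-I))=0$ for every matrix $Y$. Hence $S+E^2=I$. The other claims follow, since $W=\tr S$.

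(2) Monotonicity in $\tau$ is immediate. The lower bound follows by applying $t^2/2-\ln t-1/2\ge0$ to the eigenvalues of $E$. For the upper bound, let $u=\sqrt{2LD^2/\tau}$ and test $E=tI$ with $t=1/(1+u/N)$. Since $tu=N(1-t)$,
\[
R_\tau(\bfl)\le tu+\frac N2(t^2-1)-N\ln t=\frac N2(1-t)^2+N\ln\Big(1+\frac uN\Big).
\]

(3) The upper bound follows by testing the same matrix $E$ for $\bfl'$. For the lower bound, let $E'\succ0$. By polar decomposition, $E'=OXE$ with $O$ orthogonal and $X\succ0$. Then $\det E'=\det X\det E$, and
\[
\frac{\|E'\bfa_i\|}{\sqrt\tau}=\pi_i\|X\bfb_i\|\ge\pi_i\bfb_i^\top X\bfb_i,\qquad
\frac12\|E'\|_F^2=\frac12\|XE\|_F^2\ge\tr(XE^2)-\frac12\|E\|_F^2 .
\]
By (1), $\sum_i\lambda_i'\pi_i\bfb_i\bfb_i^\top+E^2=I+H$, and this matrix is positive definite. The expression in \eqref{Eq:R} at $(\bfl',E')$ is therefore at least
\[
\big[\tr(X(I+H))-\ln\det X\big]-\ln\det E-\frac12\|E\|_F^2-\frac N2 .
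\]
The bracket is at least $N+\ln\det(I+H)$, its value at $X=(I+H)^{-1}$. Since $W=N-\|E\|_F^2$, we also have $R_\tau(\bfl)=N-\ln\det E-\frac12\|E\|_F^2-N/2$. Minimizing over $E'$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Lower}}\label{App:Lower}

Put $m=n-2$ and $\omega=64^{-J}$. Write points as $\bfx=(\bfp,y,z)\in\mathbb{R}^m\times\mathbb{R}\times\mathbb{R}$, and gradients as $\bfg=(\bfg_p,g_y,g_z)$. We construct $f$ and $\calP$ while the method runs. All answers will be correct for the final instance, so a deterministic method behaves in the same way on that instance.

\subsection{The Objective}

Let $\varphi(\bfx)=y\,(1-\|\bfx\|^2)_+^3$. This function is $C^2$, and its gradient at the origin is the unit vector of the $y$-axis. Both $\varphi$ and $\nabla\varphi$ vanish outside the open unit ball. There is an absolute constant $C_0\ge1$ that bounds $|\varphi|$, $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$. Put $\alpha=1/(2C_0nJ^2)$ and
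\[
f_0(\bfx)=\tfrac12\|\bfx\|^2+z .
\]
Let $\bfx_1,\bfx_2,\dots$ be the distinct points of the first-order calls. For $i\le nJ^2$, answer the call at $\bfx_i$ according to
\[
f_i(\bfx)=f_{i-1}(\bfx)\pm\alpha\rho_i^2\,\varphi\Big(\frac{\bfx-\bfx_i}{\rho_i}\Big),\qquad
\rho_i=\min\Big\{\omega^7,\ \min_{l<i}\|\bfx_i-\bfx_l\|\Big\}.
\]
The sign is that of $\partial_yf_{i-1}(\bfx_i)$, and is $+$ if this derivative vanishes. After $nJ^2$ points the function is no longer changed. No modification affects an earlier answer. Every $f_i$, and hence the final function $f$, satisfies
\begin{equation}\label{Eq:Close}
\|\nabla^2f-I\|\le\tfrac12,\qquad\|\nabla f-\nabla f_0\|\le\tfrac12\omega^7,\qquad|f-f_0|\le\tfrac12\omega^{14}.
\end{equation}
Call a gradient \emph{flat} if $|g_y|<2\omega^8$.

\begin{lemma}\label{Lem:Flat}
If $i\le nJ^2$ and $\nabla f(\bfx_i)$ is flat, then at least $K:=J\ln64/\ln(2/\alpha)$ of the points $\bfx_1,\dots,\bfx_i$ lie within distance $nJ^2\omega^7$ of $\bfx_i$.
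\end{lemma}
\begin{proof}
Let $q_l=|\partial_yf(\bfx_l)|$. The choice of sign gives $q_l\ge\alpha\rho_l$. If $\rho_l<\omega^7$, choose a parent $l'<l$ with $\|\bfx_l-\bfx_{l'}\|=\rho_l$. Then $q_{l'}\le q_l+\frac32\rho_l\le(2/\alpha)q_l$. Follow parents from $i$ until an index with $\rho_l=\omega^7$ is reached. If this chain has $k$ points, then
\[
2\omega^8>q_i\ge(\alpha/2)^{k-1}\alpha\omega^7 ,
\]
so $k\ge K$. The chain has fewer than $nJ^2$ links, each shorter than $\omega^7$.
\end{proof}

All atoms below lie in $\Omega=\{\|\bfp\|\le1,\ |y|\le1,\ |z|\le1/4\}$, and hence so do all query points. On $\Omega$, \eqref{Eq:Close} gives $g_z\in[1/2,2]$ and $\|\bfg_p\|\le2$. The \emph{slope} $\bft=\bfg_p/g_z$ is therefore a $15$-Lipschitz function of the query point.

\subsection{The Atoms}

To an atom $\bfv=(\bfp,y,z)$ we associate the function
\[
U_\bfv(\bft)=\tfrac12\|\bft\|^2-\langle\bft,\bfp\rangle-z\qquad(\bft\in\mathbb{R}^m),
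\]
which determines $\bfp$ and $z$. For a gradient $\bfg$ with slope $\bft$,
\begin{equation}\label{Eq:Score}
\langle\bfg,\bfv\rangle=g_z\big(\tfrac12\|\bft\|^2-U_\bfv(\bft)\big)+g_yy .
\end{equation}
For $0\le j\le J$ define
\[
s_j=64^{-j}\omega^4,\qquad \ell_j=\frac{s_j}{64m},\qquad u_0=0,\qquad u_{j+1}=u_j+0.4\,s_j\ell_j .
\]
Level $j$ has a center $\bfc_j\in\mathbb{R}^m$, with $\bfc_0=\bm0$. Put $Q_j(\bft)=u_j+\frac12\|\bft-\bfc_j\|^2$. The level begins with $2m$ \emph{frame atoms}, whose functions are
\[
Q_j(\bft)\pm s_j(\bft-\bfc_j)_i\qquad(1\le i\le m).
\]
If $j<J$, it then receives $m$ \emph{sign atoms}, one at a time. For the $k$-th of them we choose a coordinate $i$ not yet used at this level and a sign $\sigma_i\in\{\pm1\}$. Its function is
\[
Q_j(\bft)+\frac{s_j}2\Big(\sigma_i(\bft-\bfc_j)_i+\ell_j\Big(1-\frac k{8m}\Big)\Big).
\]
After the $m$-th sign atom, level $j+1$ begins with $\bfc_{j+1}=\bfc_j-\frac14\ell_j\bm\sigma$. Note that
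\begin{equation}\label{Eq:Centers}
\|\bfc_l-\bfc_j\|_\infty\le\ell_j/3\qquad(l\ge j).
\end{equation}

Each frame atom of level $0$ is included twice, with $y=1$ and with $y=-1$. These are the \emph{walls} $(\pm s_0\bfe_i,\pm1,0)$, and their hull contains the origin. All other atoms have $y=0$. By \eqref{Eq:Centers}, $\|\bfc_j\|_1\le s_0/192$. Also $u_j\le s_0^2/64$. Hence every atom satisfies
\begin{equation}\label{Eq:Small}
\|\bfp\|_1\le s_0,\qquad |z|=|U_\bfv(\bm0)|\le s_0^2/2 .
\end{equation}

Let $\calP$ be the hull of all atoms, up to and including the frame of level $J$. It is full-dimensional, and $2\le D\le3$. Since $m\le2^J$, the coordinates of the atoms are rational with a common denominator of size $2^{O(J)}$. By Cramer's rule and Hadamard's inequality, the facet description of $\calP$ has $\xi\ge2^{-O(nJ)}$. As $\psi\le\sqrt n$, we get $\eta\le2^{O(nJ)}$.

\subsection{The Answers of the LMO}

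At any time, call an atom \emph{present} if it has been added. Call it \emph{future} if it can still be added by some continuation of the construction. Initially only the walls are present.

Suppose that the LMO is called on $\bfg$, with slope $\bft$. The call is an \emph{advance} if $\bfg$ is flat and some future atom has $U_\bfv(\bft)$ at least as large as that of every present atom. At an advance we add the next sign atom of the current level $j$. We choose the unused coordinate $i$ with the largest $|(\bft-\bfc_j)_i|$, and the sign with $\sigma_i(\bft-\bfc_j)_i\ge0$. Whether or not the call is an advance, we then return a vertex of the hull of the present atoms that minimizes $\langle\bfg,\cdot\rangle$.

\begin{lemma}\label{Lem:Margin}
Just after an advance with slope $\bft$, some present atom $\bfv$ satisfies $U_\bfv(\bft)\ge U_{\bfv'}(\bft)+\gamma$ for all future atoms $\bfv'$, where $\gamma:=\omega^{10}/(6400m^2)$.
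\end{lemma}
\begin{proof}
Let the advance occur at level $j$. Write $s=s_j$, $\ell=\ell_j$ and $\Delta=\|\bft-\bfc_j\|_\infty$. We measure all values at $\bft$ and subtract $Q_j(\bft)$ from them.

By the choice of coordinate, the new atom exceeds every future sign atom of level $j$ by at least $s\ell/(16m)$.

The best frame atom of level $j$ has value $s\Delta$, and the new atom has value at least $7s\ell/16$. Averaging with weights $1/32$ and $31/32$ shows that the best present atom has value at least $s\Delta/32+0.42s\ell$. By \eqref{Eq:Centers}, an atom of a level $l>j$ has value at most
\begin{align*}
&\big(u_l-u_j+\tfrac12s_l\ell_l\big)+\big(\tfrac12\|\bft-\bfc_l\|^2-\tfrac12\|\bft-\bfc_j\|^2\big)+s_l\|\bft-\bfc_l\|_\infty\\
&\qquad\le0.401s\ell+\Big(\frac{s\Delta}{192}+\frac{s\ell}{1152}\Big)+\frac s{64}\Big(\Delta+\frac\ell3\Big)\le\frac{s\Delta}{48}+0.41s\ell .
\end{align*}
In both cases the margin is at least $s\ell/(100m)$. This is at least $\gamma$, because $s\ge\omega^5$.
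\end{proof}

We now check that every future atom is strictly worse than the returned vertex. If $\bfg$ is not flat, the best wall has score $-s_0\|\bfg_p\|_\infty-|g_y|\le-s_0\|\bfg_p\|_\infty-2s_0^2$. By \eqref{Eq:Small}, every atom with $y=0$ has score at least $-s_0\|\bfg_p\|_\infty-s_0^2$. If $\bfg$ is flat, then some present atom has a strictly larger value $U_\bfv(\bft)$ than all future atoms. This holds by definition if there is no advance, and by Lemma~\ref{Lem:Margin} otherwise. If that atom is a wall, take the copy with $g_yy\le0$. The claim then follows from \eqref{Eq:Score}. Thus every answer is an optimal vertex of $\calP$, however the construction is completed.

We follow these rules until $m(J-1)$ advances have occurred, or for the whole run if this never happens. Then we freeze $f$ and complete the construction of $\calP$ arbitrarily.

\subsection{Completing the Proof}

We first show that $m(J-1)$ advances are necessary. Before the last of them, the current hull lies in the hull of the atoms of levels $j\le J-2$. Evaluate the function of such an atom at $\bft=\bfc_{J-1}$. By \eqref{Eq:Centers}, $\|\bft-\bfc_j\|_\infty\le\ell_j/3$ and $\|\bft-\bfc_{j+1}\|_\infty\le\ell_j/192$. Therefore
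\[
U_\bfv(\bft)\le u_j+\frac{s_j\ell_j}{1152}+s_j\ell_j\max\Big\{\frac13,\ \frac12\Big(-\frac14+\frac1{192}+1\Big)\Big\}\le u_{j+1}\le u_{J-1}.
\]
So every point $\bfx=(\bfp,y,z)$ of the current hull satisfies
\[
f_0(\bfx)\ge\tfrac12\|\bfp\|^2+z\ge\langle\bft,\bfp\rangle+z-\tfrac12\|\bft\|^2\ge-u_{J-1}.
\]
The barycenter of the frame of level $J$ is $(\bfc_J,\,0,\,-u_J-\frac12\|\bfc_J\|^2)$. By \eqref{Eq:Small}, the value of $f_0$ there is at most $-u_J+\omega^{16}$. Using \eqref{Eq:Close} and $m\le1/\omega$, we find that on the current hull
\[
f(\bfx)-f^*\ge u_J-u_{J-1}-\omega^{16}-\omega^{14}=\frac{25.6\,\omega^{10}}m-\omega^{16}-\omega^{14}>\omega^{11}=2^{-66J}.
\]
Each advance is an LMO call, so the first count of the theorem is proved.

It remains to count the first-order calls made by the time of advance number $m(J-1)$. We may assume that there are at most $nJ^2$ of them, since otherwise there is nothing to prove. Consider an advance with slope $\bft$ and a later one with slope $\bft'$. Let $\bfv$ be the atom that Lemma~\ref{Lem:Margin} provides for the earlier one. At the later advance, some future atom $\bfv'$ has $U_{\bfv'}(\bft')\ge U_\bfv(\bft')$. This atom was also future just after the earlier advance, so $U_\bfv(\bft)\ge U_{\bfv'}(\bft)+\gamma$. By \eqref{Eq:Small}, the affine function $U_\bfv-U_{\bfv'}$ is $2s_0$-Lipschitz. Hence $\|\bft-\bft'\|\ge\gamma/(2s_0)$, and the two query points are at distance at least
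\[
\frac{\gamma}{30s_0}=\frac{\omega^6}{192000\,m^2}>2nJ^2\omega^7 .
\]
The last inequality holds because $n\le2^{J-4}$ and $8^J>94J^2$.

The balls of radius $nJ^2\omega^7$ around the query points of the advances are therefore pairwise disjoint. The gradient at each of their centers is flat, so each ball contains at least $K$ query points by Lemma~\ref{Lem:Flat}. The number of first-order calls is thus at least
\[
m(J-1)K=\frac{(n-2)(J-1)J\ln64}{\ln(4C_0nJ^2)}\ge\frac{c\,nJ^2}{\log(nJ)} .
\]
This proves Thm.~\ref{Thm:Lower}.\qed

\end{document}
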